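\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\widetilde{V}}

\begin{document}
\title[A Short Proof of the Error Bounds for Noise-Shaped RFFs]{A Short Proof of the Uniform Error Bounds for Noise-Shaped Random Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang, Kannan, Cloninger and Saab showed that random Fourier features (RFFs) still approximate a shift-invariant kernel uniformly on a compact set after stable Sigma-Delta or distributed noise-shaping quantization. We give a short, self-contained proof of their theorem. Moving a point to a net and quantizing its features both perturb one vector slightly in the Euclidean norm, and the length of that vector is already controlled by the kernel estimate on the diagonal. One Chernoff bound and the Cauchy--Schwarz inequality then handle both quantizers at once. The argument also gives smaller error terms and allows any polynomial oversampling ratio.
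\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Random features let one train a kernel machine as a linear model, without forming the Gram matrix of the data. Let $k$ be a continuous, real, positive definite, shift-invariant kernel on $\R^d$ with $k(0,0)=1$. Bochner's theorem supplies a probability measure $\Lambda$ for which
\begin{equation}\label{Bochner}
k(x,y)=\E_{\omega\sim\Lambda}\cos\bigl(\omega^\top(x-y)\bigr).
\end{equation}
Draw the columns $\omega_1,\dots,\omega_m$ of $\Omega\in\R^{d\times m}$ from $\Lambda$ and the entries of $\xi\in\R^m$ uniformly from $[0,2\pi)$, all independently. The random Fourier features (RFFs) of Rahimi and Recht \cite{RR} are the entries of
\[
z(x):=\cos(\Omega^\top x+\xi)\in[-1,1]^m,
\]
and $\frac2m\langle z(x),z(y)\rangle$ is an unbiased estimate of $k(x,y)$. Since $m$ is usually large, one would like to keep only a few bits of each feature. This note concerns the accuracy that remains when those bits are chosen by noise shaping.

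\subsection{Related Work}
For an integer $b\geq1$, we work with the $b$-bit alphabet
\[
\A:=\{\pm\Delta,\pm3\Delta,\dots,\pm1\},\qquad \Delta:=\frac1{2^b-1},
\]
and write $Q_{\mathrm{MSQ}}$ for rounding to a nearest point of $\A$. Stochastic rounding \cite{ZMDR} and Lloyd--Max quantization \cite{LL} encode each feature separately. In contrast, $\Sigma\Delta$ schemes \cite{DD,G,DGK} and distributed noise-shaping schemes \cite{CG1,CG2} pass each rounding error on to later coordinates, so that the errors nearly cancel under a suitable \emph{condensation operator} $\V$.

Zhang, Kannan, Cloninger and Saab applied these schemes to RFFs. Their main result \cite[Theorem 3.1]{ZKCS} bounds the kernel error uniformly over a compact set $\X$. Its proof \cite[Appendix D]{ZKCS}, the only one we know of, splits the error into an unquantized term, two cross terms and a pure noise term. The unquantized term is treated as in \cite{RR,SS}, with a variance computation, Bernstein's inequality, a net of $\X\times\X$, and an estimate of the gradient of the error process. The cross terms require a uniform bound on $\|\V z(x)\|_1$, which takes a second Bernstein bound, a second net and a second gradient estimate. The parameters are then tuned separately for the two quantizers.

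Several of our ingredients come from earlier work. Huynh and Saab \cite{HS}, and later Zhang and Saab \cite{ZS}, analyze noise-shaped \emph{linear} measurements as a Johnson--Lindenstrauss embedding plus a small additive error, and we carry that viewpoint over to RFFs. The deterministic bound on this error (Lemma~\ref{lem:noise}) is known from \cite{CG1,HS} and is also used in \cite{ZKCS}. Comparing moments with those of a Gaussian is the method of Achlioptas \cite{A}. The use of a net together with Markov's inequality for the frequencies goes back to \cite{RR}. We prove each of these ingredients in the form we need.

\subsection{Methods and Contributions}
We compare the quantized feature vector of $x$ directly with the unquantized vector $\V z(x')$ at a nearby point $x'$ of a net. The two are close in $\ell_2$, so their inner products are close provided that $\|\V z(x')\|_2$ is bounded. This bound needs no separate argument, because $\|\V z(x')\|_2^2$ is itself the estimate of $k(x',x')=1$. The outcome is as follows.
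\begin{itemize}
\item The probabilistic analysis of the cross terms disappears. Discretization and quantization are handled by the same inequality, so no gradient of the error process is needed either.
\item The quantizer enters through a single number, the $\ell_2$ size of its condensed error. One argument therefore covers both families (Proposition~\ref{prop:main}).
\item The resulting Theorem~\ref{thm:main} improves the middle terms of the bounds in \cite{ZKCS} by the factors $(\lambda\log p)^{1/2}$ and $p^{1/2}$, where $p$ is the condensed dimension and $\lambda=m/p$. It also relaxes the condition $\lambda=O(\sqrt{p/\log p})$ to polynomial growth.
\end{itemize}

\section{Noise Shaping Quantization Preliminaries}\label{sec:prelim}
Let $m=\lambda p$ with $\lambda,p\in\mathbb N$. Write $S_n$ for the shift on $\R^n$, so that $(S_nu)_1=0$ and $(S_nu)_j=u_{j-1}$ for $j>1$, and put $D:=I_m-S_m$. A noise-shaping quantizer $Q:\R^m\to\A^m$ expresses its error as $y-Q(y)=Hu$, where $u$ is called the state vector. For the $r$-th order $\Sigma\Delta$ quantizer $Q^{(r)}_{\Sigma\Delta}$ and the distributed quantizer $Q_\beta$, $\beta\in(1,2)$, the matrices are respectively
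\[
H=D^r\qquad\text{and}\qquad H=I_p\otimes(I_\lambda-\beta S_\lambda).
\]

\begin{definition}[Condensation operators]\label{def:V}
To a nonzero row vector $v\in\R^\lambda$ we associate
\[
\V:=\frac{\sqrt2}{\sqrt p\,\|v\|_2}\,(I_p\otimes v)\in\R^{p\times m}.
\]
For $Q^{(r)}_{\Sigma\Delta}$ one requires $\lambda=r(\widetilde\lambda-1)+1$ with $\widetilde\lambda\in\mathbb N$, and $v$ lists the coefficients of $P(\zeta):=(1+\zeta+\dots+\zeta^{\widetilde\lambda-1})^r$. For $Q_\beta$ one takes $v=(\beta^{-1},\dots,\beta^{-\lambda})$.
\end{definition}

\begin{definition}[Stability]
Fix an input amplitude $\mu\in(0,1]$ and a constant $c$, both independent of $m$ and $b$. We call $Q$ \emph{stable} on the features if
\begin{equation}\label{stable}
\mu z(x)-Q(\mu z(x))=Hu_x\quad\text{with}\quad\|u_x\|_\infty\leq c\Delta\qquad\text{for all }x\in\X.
\end{equation}
\end{definition}

The quantized kernel is
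\begin{equation}\label{khat}
\widehat k(x,y):=\langle\Phi(x),\Phi(y)\rangle,\qquad \Phi(x):=\mu^{-1}\V Q(\mu z(x)).
\end{equation}
We denote it by $\widehat k^{(r)}_{\Sigma\Delta}$ or $\widehat k_\beta$ according to the quantizer. For $\mu=1$, these are exactly the estimators of \cite{ZKCS}, and \eqref{stable} is the stability property used there. Section~\ref{sub:stability} explains why we also allow $\mu<1$.

\section{Main Results}\label{sec:main}
Throughout, $\X\subset\R^d$ is compact with diameter $\ell$, and $\sigma^2:=\E_{\omega\sim\Lambda}\|\omega\|_2^2<\infty$.

\subsection{Approximation error bounds}
The two results of this subsection are proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let $r\in\mathbb N$, $\beta\in(1,2)$, $p\geq2$ and $m=\lambda p$, where $\lambda=O(p^A)$ for a fixed $A>0$. There is an event of probability at least $1-\alpha p^{-2}$ on which all stable quantizers $Q^{(r)}_{\Sigma\Delta}$ and $Q_\beta$ satisfy, respectively,
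\begin{align}
\sup_{x,y\in\X}\bigl|\widehat k^{(r)}_{\Sigma\Delta}(x,y)-k(x,y)\bigr|
&\lesssim\Bigl(\frac{\log p}p\Bigr)^{1/2}+\frac1{\lambda^{r-1/2}(2^b-1)}+\frac1{\lambda^{2r-1}(2^b-1)^2},\label{bound-sd}\\
\sup_{x,y\in\X}\bigl|\widehat k_\beta(x,y)-k(x,y)\bigr|
&\lesssim\Bigl(\frac{\log p}p\Bigr)^{1/2}+\frac1{\beta^{\lambda-1}(2^b-1)}+\frac1{\beta^{2\lambda-2}(2^b-1)^2}.\label{bound-beta}
\end{align}
Neither $\alpha$ nor the implied constants depend on $m$, $p$, $\lambda$ or $b$.
\end{theorem}

Theorem 3.1 of \cite{ZKCS} assumes $\lambda=O(\sqrt{p/\log p})$ and asserts \eqref{bound-sd} and \eqref{bound-beta} with the middle terms replaced by
\begin{equation}\label{old}
\frac{\log^{1/2}p}{\lambda^{r-1}(2^b-1)}\qquad\text{and}\qquad\frac{p^{1/2}}{\beta^{\lambda-1}(2^b-1)}.
\end{equation}
Its failure probabilities have the form $\alpha_1p^{-1-\alpha_2}+\alpha_3\exp(-\alpha_4p^{1/2}+\alpha_5\log p)$ for some positive constants $\alpha_i$. It thus follows from Theorem~\ref{thm:main} with $A=1/2$, $\mu=1$, $\alpha_1=\alpha$ and $\alpha_2=1$.

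The gain is clearest for $r=b=1$. There the first expression in \eqref{old} does not tend to zero, while \eqref{bound-sd} with $\lambda=p$ gives the rate $m^{-1/4}\log^{1/2}m$.

We obtain Theorem~\ref{thm:main} from an explicit estimate in which no quantizer appears.

\begin{proposition}\label{prop:main}
Let $\V$ be built from any nonzero $v\in\R^\lambda$. Given $\tau\in(0,1/2)$, set
\[
h:=\sqrt{\tau/m},\qquad N:=\Bigl(1+\frac{2\sigma\ell}{h}\Bigr)^d,\qquad \epsilon:=4\Bigl(\frac{\log(2N^2/\tau)}{p}\Bigr)^{1/2},
\]
and suppose $\epsilon\leq1$. With probability at least $1-2\tau$, the following holds for all $\delta\geq0$ and all maps $\Phi:\X\to\R^p$ simultaneously:
\[
\sup_{x\in\X}\|\Phi(x)-\V z(x)\|_2\leq\delta
\quad\Longrightarrow\quad
\sup_{x,y\in\X}\bigl|\langle\Phi(x),\Phi(y)\rangle-k(x,y)\bigr|\leq4\epsilon+4\delta+\delta^2.
\]
\end{proposition}

\subsection{The stability hypothesis}\label{sub:stability}
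Stability is a standing assumption in \cite[Section 2 and Appendix D]{ZKCS}, although the statement of the theorem there does not repeat it. The usual greedy rules satisfy \eqref{stable} for every draw of $\Omega$ and $\xi$ at the following amplitudes (Proposition~\ref{prop:stable}):
\[
\mu=1\ \text{ for }Q^{(1)}_{\Sigma\Delta},\qquad \mu=2-\beta\ \text{ for }Q_\beta,\qquad\text{any fixed }\mu<1\ \text{ for }Q^{(r)}_{\Sigma\Delta},\ r\geq2.
\]
With these choices Theorem~\ref{thm:main} is unconditional. The scaling, which also appears in \cite{HS}, does not change the number of bits stored.

The stability results quoted in \cite[Appendix A]{ZKCS} likewise require amplitudes below one, but they are applied there to the unscaled vector $z(x)$. This distinction matters. Proposition~\ref{prop:overload} shows that if stability is dropped and the greedy one-bit $Q_\beta$ is fed $z(x)$ itself, then the kernel error need not tend to zero. The theorem of \cite{ZKCS} must therefore be read, as we read it here, as a statement about quantizers that are stable on their inputs.

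\section{Conclusion}
The uniform error bounds for noise-shaped RFFs rest on two facts: condensed features reproduce the kernel on a finite set, diagonal included, and stable noise shaping moves them only slightly in $\ell_2$. Only the second fact depends on the quantizer. A bound on the condensed error of any other encoder therefore gives a uniform kernel estimate through Proposition~\ref{prop:main}.

\appendix
\section{Stable Quantization Methods}\label{app:stable}
This appendix justifies the claims of Section~\ref{sub:stability}. The proof of Theorem~\ref{thm:main} does not use it.

Given a lower triangular matrix $T$ with unit diagonal, the \emph{greedy rule} computes, for $i=1,\dots,m$,
\begin{equation}\label{greedy}
s_i=y_i-\sum_{j<i}T_{ij}w_j,\qquad q_i=Q_{\mathrm{MSQ}}(s_i),\qquad w_i=s_i-q_i,
\end{equation}
so that $y-q=Tw$. For $Q^{(1)}_{\Sigma\Delta}$ and $Q_\beta$ one takes $T=H$ and $u=w$. For $r\geq2$ one takes $T=D^rG(S_m)$ and $u=G(S_m)w$, where $G$ is a polynomial with $G(0)=1$. The next proposition and its proof are standard; see \cite{G,DGK,CG2}.

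\begin{proposition}\label{prop:stable}
The greedy rule satisfies \eqref{stable} with $\mu=c=1$ for $Q^{(1)}_{\Sigma\Delta}$, and with $\mu=2-\beta$, $c=1$ for $Q_\beta$. For $r\geq2$ and $\mu<1$, it satisfies \eqref{stable} for some $G$ and $c$ depending only on $r$ and $\mu$.
\end{proposition}
\begin{proof}
Suppose that $\|y\|_\infty\leq\mu$ and that $\sum_{j<i}|T_{ij}|\leq2-\mu$ for every $i$. If $|w_j|\leq\Delta$ for $j<i$, then $|s_i|\leq\mu+(2-\mu)\Delta\leq1+\Delta$, and so $|w_i|\leq\Delta$. By induction $\|w\|_\infty\leq\Delta$, which settles the first two cases.

For $r\geq2$, take an integer $M\geq2$ and put $n_j=M^{j-1}$ and $d_j=\prod_{i\neq j}n_i/(n_i-n_j)$ for $1\leq j\leq r$. By Lagrange interpolation, $\sum_jd_jR(n_j)=R(0)$ for every polynomial $R$ of degree less than $r$. Hence $1-\sum_jd_j\zeta^{n_j}$ and its first $r-1$ derivatives vanish at $\zeta=1$, so this polynomial equals $(1-\zeta)^rG(\zeta)$ for a polynomial $G$ with $G(0)=1$. As $M\to\infty$ we have $d_1\to1$ and $d_j\to0$ for $j>1$. Choose $M$ with $\sum_j|d_j|\leq2-\mu$. The first paragraph applies, and we may take for $c$ the $\ell_1$ norm of the coefficients of $G$.
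\end{proof}

\begin{remark}
No scheme of order $r\geq2$ has bounded states on all of $[-1,1]^m$ as $m\to\infty$. For $y=(0,1,\dots,1)$ and any $q\in\A^m$, the entries of $D^{-1}(y-q)$ form a nondecreasing sequence of odd multiples of $\Delta$. At least $m/2$ consecutive entries share a sign, so $D^{r-2}u=D^{-2}(y-q)$ has an entry of magnitude at least $m\Delta/4$.
\end{remark}

\begin{proposition}\label{prop:overload}
Let $b=1$, $\beta\in(1,2)$, $\X=[-1,1]$ and $k(x,y)=\cos(x-y)$. Define $\widehat k_\beta$ by the greedy rule with $\mu=1$. There is $c_0>0$ such that $\sup_{x,y\in\X}|\widehat k_\beta(x,y)-k(x,y)|\geq c_0$ with probability tending to one as $p,\lambda\to\infty$.
\end{proposition}
\begin{proof}
The rule \eqref{greedy} acts separately on blocks of length $\lambda$. On a block that starts with $y^*=(-\frac12,1,\dots,1)\in\R^n$, the first $n$ outputs are $-1,1,\dots,1$, and $u_n=\beta^{n-1}/2$. Fix $n$ so that $u_n>2/(\beta-1)$. None of $s_1,\dots,s_n$ vanishes, so there is $t\in(0,1]$ such that these outputs and this inequality persist within $\ell_\infty$ distance $2t$ of $y^*$. Once $u_i\geq2/(\beta-1)$, any input in $[-1,1]$ gives $q_{i+1}=1$ and $u_{i+1}\geq\beta u_i-2\geq u_i$. The whole block is therefore quantized to $q^*=(-1,1,\dots,1)^\top\in\R^\lambda$. Note that $vq^*\to\frac{2-\beta}{\beta(\beta-1)}>0$ as $\lambda\to\infty$, while $\|v\|_2$ stays bounded.

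Let $B$ count the blocks of $z(0)$ whose first $n$ entries are within $t$ of $y^*$. It is binomial with $p$ trials and a positive success probability that does not depend on $\lambda\geq n$. Since $\omega_j=\pm1$, each such block is quantized to $q^*$ at all three points $(x_1,x_2,x_3)=(-t,0,t)$. The weights $(a_1,a_2,a_3)=(1,-2\cos t,1)$ satisfy $\sum_ia_i\cos x_i=\sum_ia_i\sin x_i=0$, and hence $\sum_{i,j}a_ia_jk(x_i,x_j)=0$. Thus
\[
16\max_{i,j}\bigl|\widehat k_\beta(x_i,x_j)-k(x_i,x_j)\bigr|\geq\Bigl\|\sum_ia_i\Phi(x_i)\Bigr\|_2^2\geq\frac{2B}{p\|v\|_2^2}(2-2\cos t)^2(vq^*)^2.
\]
The law of large numbers for $B/p$ completes the proof.
\end{proof}

For $\lambda=\lfloor p^{1/3}\rfloor$ the right side of \eqref{bound-beta} tends to zero, even with the middle term from \eqref{old}. So stability cannot be omitted from either version of the theorem.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
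We abbreviate $W(x):=\V z(x)$.

\subsection{Useful Lemmata}
The first lemma concerns a single pair of points, and the second is deterministic.

\begin{lemma}\label{lem:pair}
For any nonzero $v\in\R^\lambda$, any $x,y\in\R^d$ and $0<\epsilon\leq1$,
\[
\prob\bigl(|\langle W(x),W(y)\rangle-k(x,y)|>\epsilon\bigr)\leq2e^{-p\epsilon^2/16}.
\]
\end{lemma}
\begin{proof}
Put $a=v/\|v\|_2$ and $f(x)=\sum_{j=1}^\lambda a_j\sqrt2\,z_j(x)$. Then $\langle W(x),W(y)\rangle$ is the average of $p$ independent copies of $Y=f(x)f(y)$. Distinct features are independent and centered, and $2\,\E z_j(x)z_j(y)=\E\cos(\omega_j^\top(x-y))$. By \eqref{Bochner}, $\E Y=k(x,y)$.

Each $\sqrt2\,z_j(x)$ is symmetric, has variance one and is bounded by $\sqrt2$. Its $2n$-th moment is therefore at most $2^{n-1}$, which is at most the standard Gaussian moment $(2n-1)!!$. In the expansion of $\E f(x)^{2n}$ only products of even powers survive, and their coefficients are nonnegative. Replacing the $\sqrt2\,z_j(x)$ by independent standard Gaussians can only increase this sum, and it makes $f(x)$ a standard Gaussian. By Cauchy--Schwarz,
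\[
\E|Y|^n\leq\bigl(\E f(x)^{2n}\,\E f(y)^{2n}\bigr)^{1/2}\leq(2n-1)!!\leq2^{n-1}n!\qquad(n\geq1).
\]
Hence, for $|t|\leq1/4$,
\[
\E e^{tY}\leq1+t\,\E Y+\frac12\sum_{n\geq2}(2|t|)^n\leq1+t\,\E Y+4t^2\leq e^{t\E Y+4t^2}.
\]
Markov's inequality with $t=\pm\epsilon/8$ bounds each tail of the average by $e^{p(4t^2-|t|\epsilon)}=e^{-p\epsilon^2/16}$.
\end{proof}

\begin{lemma}[cf.\ \cite{CG1,HS}]\label{lem:noise}
Let $H$ and $\V$ be as in Section~\ref{sec:prelim}. For every $u\in\R^m$,
\[
\|\V Hu\|_2\leq\sqrt2\,\eta\,\|u\|_\infty,\qquad\text{where}\quad
\eta:=\begin{cases}(2r)^r\lambda^{1/2-r}&\text{for }Q^{(r)}_{\Sigma\Delta},\\ \beta^{1-\lambda}&\text{for }Q_\beta.\end{cases}
\]
\end{lemma}
\begin{proof}
It suffices to bound each of the $p$ entries of $(I_p\otimes v)Hu$ by $\eta\|v\|_2\|u\|_\infty$. For $Q_\beta$, the $i$-th entry telescopes to $\beta^{-\lambda}u_{i\lambda}$, and $\|v\|_2\geq\beta^{-1}$.

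For $Q^{(r)}_{\Sigma\Delta}$, the vector $v$ is palindromic, so the $i$-th entry is coordinate $i\lambda$ of
\[
P(S_m)(I_m-S_m)^ru=(I_m-S_m^{\widetilde\lambda})^ru.
\]
Its magnitude is at most $2^r\|u\|_\infty$. Finally, $\sqrt\lambda\,\|v\|_2\geq\|v\|_1=\widetilde\lambda^{\,r}\geq(\lambda/r)^r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
\begin{proof}
Let $\mathcal N$ be a maximal subset of $\X$ in which distinct points satisfy $\sigma\|x-y\|_2>h$. The balls of radius $h/2$ about the points of $\sigma\mathcal N$ are disjoint and lie in a ball of radius $\sigma\ell+h/2$, so $|\mathcal N|\leq N$. With probability at least $1-2\tau$,
\begin{equation}\label{event}
\max_{x',y'\in\mathcal N}\bigl|\langle W(x'),W(y')\rangle-k(x',y')\bigr|\leq\epsilon
\qquad\text{and}\qquad\|\Omega\|_F\leq\sigma/h.
\end{equation}
Indeed, the first inequality fails with probability at most $2N^2e^{-p\epsilon^2/16}=\tau$ by Lemma~\ref{lem:pair}. The second fails with probability at most $\tau$ by Markov's inequality, since $\E\|\Omega\|_F^2=m\sigma^2$.

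Assume \eqref{event}; the rest is deterministic. Taking $y'=x'$ gives
\begin{equation}\label{diagonal}
\|W(x')\|_2^2\leq1+\epsilon\leq2\qquad(x'\in\mathcal N).
\end{equation}
For $x\in\X$, maximality provides $x'\in\mathcal N$ with $\sigma\|x-x'\|_2\leq h$. Since the cosine is $1$-Lipschitz, $\|z(x)-z(x')\|_2\leq\|\Omega\|_F\|x-x'\|_2\leq1$. The rows of $\V$ are orthogonal and have length $\sqrt{2/p}$, and $\epsilon\geq3/\sqrt p$ by definition. Therefore
\begin{equation}\label{close}
\|\Phi(x)-W(x')\|_2\leq\delta+\sqrt{2/p}\leq\delta+\epsilon/2=:\rho.
\end{equation}
Choose $y'$ for $y\in\X$ in the same way. By \eqref{Bochner}, $|k(x,y)-k(x',y')|\leq\sigma(\|x-x'\|_2+\|y-y'\|_2)\leq2h\leq\epsilon$. Using \eqref{event}, and then Cauchy--Schwarz with \eqref{diagonal} and \eqref{close}, we obtain
\begin{align*}
\bigl|\langle\Phi(x),\Phi(y)\rangle-k(x,y)\bigr|
&\leq\bigl|\langle\Phi(x),\Phi(y)\rangle-\langle W(x'),W(y')\rangle\bigr|+2\epsilon\\
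&\leq2\sqrt2\,\rho+\rho^2+2\epsilon\leq4\epsilon+4\delta+\delta^2.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Take $\tau=p^{-2}$ in Proposition~\ref{prop:main}. Since $m=O(p^{A+1})$, we have $\epsilon\lesssim(\log p/p)^{1/2}$. In particular $\epsilon\leq1$ for all $p\geq p_0$, where $p_0\geq2$ is a constant. By \eqref{stable} and Lemma~\ref{lem:noise}, the map $\Phi$ in \eqref{khat} satisfies
\[
\|\Phi(x)-W(x)\|_2=\mu^{-1}\|\V Hu_x\|_2\leq\frac{\sqrt2\,c\,\eta}{\mu(2^b-1)}=:\delta\qquad(x\in\X).
\]
Up to constants, $\epsilon$, $\delta$ and $\delta^2$ are bounded by the three terms of \eqref{bound-sd} or \eqref{bound-beta}. Applying the proposition to each of the two vectors $v$ gives both bounds with probability at least $1-4p^{-2}$ for $p\geq p_0$. The choice $\alpha=p_0^2\geq4$ also covers $p<p_0$, where $1-\alpha p^{-2}<0$.
\end{proof}

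\end{document}
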